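# Conditions for Stationarity, Finite Length and $O(\epsilon^{-2})$ Complexity of the Smoothing Trust Region Filter Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze the smoothing trust region filter algorithm of Chen, Du and Zhou for nonsmooth least squares problems. Consider smoothing functions with locally bounded Jacobians and error at most $\kappa(\mu)$. We show that all accumulation points are stationary, on every problem, if and only if $\kappa(\mu)/\mu$ is integrable at zero. They are Clarke stationary under a consistency condition. This corrects the original convergence theorem and removes several of its hypotheses.

For bounded runs with subanalytic residuals and standard smoothing functions, tolerance $\epsilon$ is reached within $O(\epsilon^{-2})$ iterations, with a constant that depends on the run. If such a run accumulates at a zero of the residual, it has finite length, provided that the filter is scalar, or is updated finitely often, or a damping term is added. With damping and a smoothing of order greater than one, finite length also holds for nonzero residuals.

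**Keywords:** smoothing approximation, trust region method, filter technique, subanalytic function, iteration complexity

**AMS subject classifications:** 90C26, 65K05

## 1 Introduction

Let $r:R^n\to R^m$ be locally Lipschitz continuous. We study the least squares problem

$$\min_{x\in R^n} f(x):=\frac12\|r(x)\|^2, \tag{1}$$

whose objective need not be smooth, convex or Clarke regular.

Chen, Du and Zhou [5] solve (1) by a smoothing trust region filter (STRF) algorithm. It takes Gauss–Newton trust region steps for a smooth approximation $\tilde r(\cdot,\mu)$ of $r$, accepts nonmonotone steps through the filter of [14], and multiplies $\mu$ by a fixed factor whenever the residual or the gradient is small. Their main result [5, Theorem 6] assumes bounded level sets, Lipschitz continuous smoothed gradients, componentwise gradient consistency, and an error bound $\kappa(\mu)\to0$. It states that the smoothed gradients vanish along a subsequence and that, if the $r_i$ are regular, every accumulation point is Clarke stationary.

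The usual argument for smoothing methods [4, 6, 19] applies to the iterates at which $\mu$ is reduced. It does not control the other accumulation points, and we show that the second assertion of [5, Theorem 6] is false as stated.

Convergence of the whole sequence is classical for trust region methods with analytic objectives, under conditions on the model [1]. It can fail when a smoothing parameter tends to zero [20]. Tao [21] and Xu, Li and Pong [22] recently proved it under Kurdyka–Łojasiewicz conditions, for Moreau smoothing of convex or weakly convex terms with prescribed schedules. Those results do not cover nonregular objectives, adaptive geometric reduction of $\mu$, filter steps, or model matrices that become singular.

Our results are the following.

1. **Accumulation points.** Suppose that the smoothed Jacobians are locally bounded and
$$\int_0^{\mu_0}\frac{\kappa(\mu)}{\mu}\,d\mu<\infty. \tag{2}$$
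Then every accumulation point is a limit of iterates whose smoothed gradients tend to zero (Theorem 6). Bounded level sets and Lipschitz gradients are not needed. If the Jacobians are consistent, these points are Clarke stationary without any regularity (Proposition 7). For every $\kappa$ violating (2) there is a counterexample (Theorem 8).

2. **Convergence of the iterates.** For subanalytic $r$ we introduce tame smoothing functions of order $\alpha$, which need not be subanalytic themselves. A bounded run that accumulates at a zero of $r$ has finite length if $\alpha>1/2$ and the filter is scalar or is updated finitely often. With an arbitrarily small damping coefficient, finite length holds for every filter, and also for nonzero residuals if $\alpha>1$ (Theorem 13). The condition $\alpha>1$ is sharp in this class.

3. **Complexity.** For a tame smoothing of order one with $O(1/\mu)$-Lipschitz Jacobian, every bounded run of the unmodified algorithm reaches tolerance $\epsilon$ in $O(\epsilon^{-2})$ iterations (Theorem 14).

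The worst-case bounds in [2, 13] for smoothing methods are $O(\epsilon^{-3})$, up to a logarithm. They are uniform over problem classes, whereas our constant depends on the run. For the structured problems in [21], finite length leads to exponents arbitrarily close to 2.

For the undamped algorithm with asymptotically rank-deficient Jacobians, we leave convergence of the iterates open in two cases: a nonzero limiting residual, and a nonscalar filter that is updated infinitely often.

Section 2 states the algorithm and treats its accumulation points. Section 3 treats subanalytic problems. Section 4 applies the results to the two problems solved in [5], spherical $t_\epsilon$-designs and differential variational inequalities.

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\partial$ for the Clarke subdifferential or generalized Jacobian [7].

## 2 The STRF algorithm and its accumulation points

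**Definition 1.** *In this paper, a smoothing function of $r$ is a map $\tilde r:R^n\times(0,\mu_0]\to R^m$ that is continuously differentiable in $x$, with Jacobian $J(x,\mu)$, and satisfies*

$$\|\tilde r(x,\mu)-r(x)\|\le\kappa(\mu), \tag{3}$$

$$\limsup_{y\to x,\ \mu\downarrow0}\|J(y,\mu)\|<\infty \tag{4}$$

*for all $x$. Here $\kappa$ is nondecreasing and $\kappa(\mu)\to0$ as $\mu\downarrow0$.*

Put $\tilde f=\frac12\|\tilde r\|^2$ and $g=\nabla_x\tilde f=J^T\tilde r$. A component $\tilde r_i$ is *gradient consistent* if, for each $x$, the limits of $\nabla_x\tilde r_i(y,\mu)$ as $y\to x$, $\mu\downarrow0$ have convex hull $\partial r_i(x)$.

Up to a factor $\sqrt m$, condition (3) is assumed in [5]. Condition (4) follows from the gradient consistency assumed there. To see this, let $r_i$ be $L$-Lipschitz near $x$, and suppose that $\|\nabla_x\tilde r_i(y,\mu)\|>L+1$ at points $(y,\mu)$ tending to $(x,0)$. Minimize $\tilde r_i(\cdot,\mu)+(L+1)\|\cdot-y\|$ over the ball of radius $2\kappa(\mu)+\mu$ about $y$. By (3), a minimizer is interior, so the gradient of $\tilde r_i(\cdot,\mu)$ there has norm at most $L+1$. At some intermediate point the norm equals $L+1$. In the limit we obtain an element of $\partial r_i(x)$ of norm $L+1$, which is impossible.

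Partition $\{1,\dots,m\}$ into sets $I_1,\dots,I_p$ and put $\theta_i(x)=\|r_{I_i}(x)\|$, so that $\|\theta(x)\|=\|r(x)\|$. The filter is a list of vectors $\theta(x_l)$, and we call it *scalar* if $p=1$. A point $y$ is *acceptable* if for each entry $\theta(x_l)$ there is an $i$ with

$$\theta_i(y)<\theta_i(x_l)-\gamma\min\{\|\theta(y)\|,\|\theta(x_l)\|\}. \tag{5}$$

An entry $\theta(x_l)$ is deleted when another entry is componentwise at most $\theta(x_l)-\gamma\|\theta(x_l)\|(1,\dots,1)^T$.

Let $\tilde r_k,J_k,g_k$ denote values at $(x_k,\mu_k)$, and set

$$s_k=\|\tilde r_k\|,\qquad \lambda_k=\max\{\sqrt{\mu_k},\ \nu s_k^2\},\qquad B_k=J_k^TJ_k+\lambda_kI,$$

$$q_k(d)=\tfrac12s_k^2+g_k^Td+\tfrac12d^TB_kd.$$

The choice $\nu=0$ gives exactly the algorithm of [5]. A value $\nu>0$ adds the damping of Yamashita and Fukushima [23].

**STRF Algorithm**

**Step 0: Initialization.** Choose $x_0$, $0<\Delta_0<\bar\Delta$, $0<\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_2$, $\sigma\in(0,1)$, $\gamma\in(0,1/\sqrt p)$, $\beta>0$, $\mu_0>0$ and $\nu\ge0$. Start the filter with $\theta(x_0)$.

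**Step 1: Trial step.** Let $d_k$ minimize $q_k$ subject to $\|d\|\le\Delta_k$. If $d_k=0$, keep the point and the radius and go to Step 5.

**Step 2: Ratio.** Let $\rho_k=[\tilde f(x_k,\mu_k)-\tilde f(x_k+d_k,\mu_k)]/[q_k(0)-q_k(d_k)]$.

**Step 3: Radius.** If $\rho_k\ge\eta_2$ and $\|d_k\|=\Delta_k$, let $\Delta_{k+1}=\min\{\gamma_2\Delta_k,\bar\Delta\}$. If $\rho_k\le\eta_1$, let $\Delta_{k+1}=\gamma_1\Delta_k$. Otherwise keep the radius.

**Step 4: Acceptance.** If $\rho_k\ge\eta_1$, let $x_{k+1}=x_k+d_k$. If $\rho_k<\eta_1$ and $x_k+d_k$ is acceptable, let $x_{k+1}=x_k+d_k$, add $\theta(x_{k+1})$ to the filter and apply the deletion rule. Otherwise let $x_{k+1}=x_k$.

**Step 5: Smoothing parameter.** Let $\mu_{k+1}=\sigma\mu_k$ if $\min\{f(x_k),\|g_k\|\}\le\beta\mu_k$, and $\mu_{k+1}=\mu_k$ otherwise. Return to Step 1.

Let $S$ and $U$ be the sets of iterations with $d_k\ne0$ and with $\rho_k\ge\eta_1$ or $\rho_k<\eta_1$, respectively. Let $A\subseteq U$ contain the iterations that add to the filter, and $K=\{k_0<k_1<\cdots\}$ those that reduce $\mu$. *Phase $j$* consists of the iterations with $\mu_k=\bar\mu_j:=\sigma^j\mu_0$. Its last iteration, if it has one, is $k_j$.

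By [17, Lemma 4.3 and Theorem 4.1],

$$q_k(0)-q_k(d_k)\ge\tfrac12\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\}, \tag{6}$$

$$(J_k^TJ_k+\lambda_k'I)d_k=-g_k \tag{7}$$

for some $\lambda_k'\ge\lambda_k$, with $\lambda_k'=\lambda_k$ if $\|d_k\|<\Delta_k$. By Step 4 and (3),

$$s_{k+1}\le s_k\quad(k\notin A\cup K),\qquad s_{k+1}\le s_k+2\kappa(\mu_k)\quad(k\in K\setminus A). \tag{8}$$

The increment $\Delta_{k+1}-\Delta_k$ equals $-(1-\gamma_1)\Delta_k$ on $U$, is at most $(\gamma_2-1)\|d_k\|$ on $S$, and vanishes elsewhere. Summing gives

$$(1-\gamma_1)\sum_{k\in U}\Delta_k\le\Delta_0+(\gamma_2-1)\sum_{k\in S}\|d_k\|. \tag{9}$$

We begin with a quantitative form of the filter argument in [5, 14]. It does not require the entries to be bounded in advance.

**Lemma 2.** *For every $a>0$ we have $\sum_{k\in A}\|r(x_{k+1})\|^a<\infty$. The number of $k\in A$ with $\|r(x_{k+1})\|\ge\epsilon$ is $O(\log(1/\epsilon))$ as $\epsilon\downarrow0$.*

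*Proof.* A point that satisfies (5) against an entry also satisfies it against any entry deleted by that one. Hence each new entry satisfies (5) against all earlier entries.

Assign to each entry $\theta$ of norm at least $\epsilon$ the integer vector $\lfloor\theta/(\gamma\epsilon)\rfloor$. Of any two such vectors, the later one is strictly smaller in some coordinate. Dickson's lemma [10] says that every infinite sequence of nonnegative integer $p$-vectors has a term that is componentwise at least as large as an earlier term. So only finitely many entries have norm at least $\epsilon$.

The assigned vectors are distinct, so at most $(2/\gamma+1)^p$ entries have norm in $[\epsilon,2\epsilon]$. Summing over $\epsilon=2^{-i}$, $i\ge1$, proves both claims. □

The next lemma adapts a classical trust region argument [8, Section 6.4].

**Lemma 3.** *Suppose that $A$ is finite, $\{s_k\}$ converges and $x^*$ is an accumulation point of $\{x_k\}$. Then there are no constants $\delta,\epsilon,M>0$ such that $k\notin K$, $\|g_k\|\ge\epsilon$ and $\|B_k\|\le M$ for all large $k$ with $\|x_k-x^*\|\le\delta$.*

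*Proof.* Suppose that such constants exist, and consider large $k$ with $\|x_k-x^*\|\le\delta$. By (6) and $\Delta_k\le\bar\Delta$, the predicted reduction is at least a fixed positive multiple of $\Delta_k$. Hence, for some $c>0$,

$$s_k^2-s_{k+1}^2\ge c\Delta_k\ge c\|x_{k+1}-x_k\|\qquad\text{if }k\in S.$$

If $k\notin S$, neither $x_k$ nor $s_k$ changes.

Choose a large $k$ with $\|x_k-x^*\|\le\delta/2$ and $s_k^2-s_l^2\le c\delta/2$ for all $l\ge k$. By induction, $\|x_l-x_k\|\le\delta/2$ for all $l\ge k$. Thus $\mu_l=\mu_k$ and $l\in S\cup U$ for these $l$, and $\sum_{l\in S}\Delta_l<\infty$. By (9), $\Delta_l\to0$.

Since $g(\cdot,\mu_k)$ is uniformly continuous on bounded sets, the actual and predicted reductions differ by $o(\Delta_l)$. So $\rho_l\to1$, and the radius is eventually nondecreasing. This is a contradiction. □

**Lemma 4.** *If $A$ is infinite or $\{x_k\}$ has an accumulation point, then $\mu_k\to0$.*

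*Proof.* Otherwise $\mu_k=\mu$ and $\min\{f(x_k),\|g_k\|\}>\beta\mu$ for all large $k$. Then $A$ is finite by Lemma 2, and $\{s_k\}$ converges by (8). Since $J(\cdot,\mu)$ is locally bounded, Lemma 3 excludes accumulation points. □

**Definition 5.** *A point $x$ is stationary if $g(y_i,t_i)\to0$ for some sequences $y_i\to x$ and $t_i\downarrow0$. We denote the set of stationary points by $Z$.*

**Theorem 6.** *Let $\nu\ge0$, and suppose that $\{x_k\}$ has an accumulation point. Assume that either*

*(a) condition (2) holds, or*

*(b) $f$ has bounded level sets and $f(Z)$ has empty interior.*

*Then $f(x_k)$ converges to a finite value $f^*$, and $f^*=0$ if $A$ is infinite. Every accumulation point is the limit of a subsequence along which $g_k\to0$, and so belongs to $Z$.*

*Moreover, if (2) holds and $f$ has bounded level sets, then every run is bounded.*

*Proof.* We first show that $\{s_k\}$ converges.

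Case (a). By monotonicity of $\kappa$, condition (2) is equivalent to $\sum_j\kappa(\bar\mu_j)<\infty$. Put $E_k=2\sum_{i\ge0}\kappa(\sigma^i\mu_k)$. This sequence is nonincreasing, and by (8), $s_k+E_k$ does not increase at any $k\notin A$. If $A$ is finite, $\{s_k\}$ therefore converges. If $A$ is infinite, Lemmas 2 and 4 give $s_{k+1}+E_{k+1}\to0$ along $A$, so $s_k\to0$. No accumulation point was used here, so the last assertion follows from (3).

Case (b). By Lemma 4, $K$ is infinite. By (8) and Lemma 2, there are numbers $e_j\to0$ such that

$$s_l\le s_k+e_j\qquad\text{for }k_{j-1}\le k\le l\le k_j. \tag{10}$$

Thus $v_j=s_{k_j}$ satisfies $v_j\le v_{j-1}+e_j$. Consequently every $v$ strictly between $\liminf v_j$ and $\limsup v_j$ is the limit of a subsequence of $\{v_j\}$. As $v>0$, Step 5 gives $\|g_{k_j}\|\le\beta\bar\mu_j$ eventually along this subsequence. Bounded level sets then yield $v^2/2\in f(Z)$.

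Since $f(Z)$ contains no interval, $v_j$ has a limit in $[0,\infty]$. By (10), $s_k$ has the same limit. It is finite because $\{x_k\}$ has an accumulation point.

In both cases $\mu_k\to0$, so $f(x_k)$ converges. By Lemma 2, its limit $f^*$ is zero if $A$ is infinite.

Let $x^*$ be an accumulation point. If $f^*=0$, then (4) gives $g_k\to0$ along any subsequence converging to $x^*$. Suppose that $f^*>0$ and that no subsequence satisfies $(x_k,g_k)\to(x^*,0)$. Then there are $\delta,\epsilon>0$ such that $\|g_k\|\ge\epsilon$ for all large $k$ with $\|x_k-x^*\|\le\delta$. These $k$ eventually lie outside $K$. For small $\delta$, their matrices $B_k$ are bounded by (4). This contradicts Lemma 3. □

Condition (b) is a weak Sard condition of the kind used in [9]. We next relate $Z$ to Clarke stationarity.

**Proposition 7.** *A point $x\in Z$ satisfies $0\in\partial f(x)$ in each of the following cases.*

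*(i) All limits of $J(y,\mu)$ as $y\to x$, $\mu\downarrow0$ belong to $\partial r(x)$.*

*(ii) Each $\tilde r_i$ is gradient consistent, and each function $y\mapsto r_i(x)r_i(y)$ is Clarke regular at $x$.*

*Proof.* By (4), $V^Tr(x)=0$ for some limit $V$ of $J(y,\mu)$. The difference

$$f(y)-r(x)^Tr(y)=\tfrac12\|r(y)-r(x)\|^2-f(x)$$

has Lipschitz constant $O(\delta)$ on the ball of radius $\delta$ about $x$. So $\partial f(x)$ is the subdifferential of $r(x)^Tr(\cdot)$ at $x$. This set equals $\partial r(x)^Tr(x)$ by the chain rule with a smooth outer function [7, Theorem 2.6.6]. In case (ii) it equals $\sum_ir_i(x)\partial r_i(x)$, by the sum rule for regular functions [7, Section 2.3]. In either case it contains $V^Tr(x)$. □

Case (i) applies when all components of $r$ are mollified with one compactly supported kernel. In case (ii), the sign of $r_i(x)$ matters, as the following example shows.

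**Example 1** Let $r(x)=(|x|+1,\ 2\max(0,x)-1)^T$ on $R$. Both components are convex, hence regular, and

$$f(x)=1-x+\tfrac12x^2+2\max(0,x)^2.$$

Let $\varphi(t,\mu)$ be the average of $\max(0,\cdot)$ over $[t-\mu/2,t+\mu/2]$, and put

$$\tilde r(x,\mu)=\big(2\varphi(x,\mu)-x+1,\ \ 2\varphi(x-\mu/2,\mu)-1\big)^T.$$

All hypotheses of [5, Theorem 6] hold. Since $J(0,\mu)=0$, the algorithm started at $0$ stays there. However, $\partial f(0)=\{-1\}$.

Even for continuously differentiable $r$, condition (2) cannot be weakened.

**Theorem 8.** *Fix any parameters of the algorithm with $\nu=0$ and $p=1$, and any $\kappa$ as in Definition 1 that violates (2). There exist $r\in C^1(R^2,R)$, a smoothing function satisfying (3) with this $\kappa$, and a starting point, such that:*

*(i) $f$ has bounded level sets, each $g(\cdot,\mu)$ is Lipschitz continuous, and $\nabla_x\tilde r(\cdot,\mu)\to\nabla r$ uniformly;*

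*(ii) $\{f(x_k)\}$ does not converge, and $x_k=z$ infinitely often for a point $z$ with $\nabla f(z)\ne0$.*

*Proof.* The iterates will use the smoothing errors to climb through an interval of critical values, and will then fall back through $z$.

*The residual.* Let $\Delta=\Delta_0$ and $\eta=(\eta_1+\eta_2)/2$. Choose $\delta>0$ so small that $h=1+\delta$ satisfies $h^2-1<\eta h^2$. Then choose $\tau\in(0,h/\Delta)$ with

$$h^2-1=\eta\big(h^2-(h-\tau\Delta)^2\big). \tag{11}$$

Put $u=(1,0)^T$ and $z=\Delta u$. Take disjoint closed discs $D_0,\dots,D_3$, where $D_0$ is centered at $0$, $D_3$ is centered at $z$, and $D_1,D_2$ lie in the open disc with diameter $[0,z]$.

There is a $C^1$ function on $R^2$ that takes every value of an interval on a compact set of critical points [15]. By rescaling it and using cutoff functions, we obtain $r\in C^1$ such that:

- $r=1$ near $0$, and $r(x)=h+\tau u^T(x-z)$ near $z$;
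- for every $v\in[1,1+3\delta]$, each of $D_1,D_2$ contains a critical point of $r$ with value $v$;
- $r(x)=\sqrt{1+\|x\|^2}$ outside a bounded set.

*Interpolation.* There is a constant $C_0$ with the following property. Let $e>0$. At no more than one point of each disc, prescribe a value and a gradient within $e$ of those of $r$. Then some $C^\infty$ function takes these data, equals $\sqrt{1+\|x\|^2}$ outside a bounded set, and is within $C_0e$ of $r$ in the $C^1$ norm. To construct it, mollify $r-\sqrt{1+\|\cdot\|^2}$ to $C^1$ accuracy $e$. Then correct the data by affine functions multiplied by fixed, disjointly supported cutoffs for the discs.

Let $e_j=\kappa(\bar\mu_j)/C_0>0$. We will choose such an interpolant $R_j$ with $e=e_j$, and put $\tilde r(\cdot,\mu)=R_j$ for $\bar\mu_j\le\mu<\bar\mu_j/\sigma$. Then (3), (4) and (i) hold.

Call $j$ *active* if $j\ge j_0$ and $e_j\ge2(\Delta+\Delta^2)\sqrt{\bar\mu_j}$. Here $j_0$ is large enough for the finitely many requirements below that hold for large $j$. Since $\sum_je_j=\infty$ and $\sum_j\sqrt{\bar\mu_j}<\infty$, the sum of $e_j$ over the active $j$ is infinite.

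*A prescribed step.* Let $j$ be active, let $\lambda=\sqrt{\bar\mu_j}$, and suppose that the radius is $\Delta$. Let $x,x'$ lie in different discs, with

$$\nabla r(x)=0,\qquad r(x)\ge1,\qquad 1\le r(x')\le r(x)+e_j/2,\qquad \ell:=\|x'-x\|<\Delta.$$

Put $s=r(x)+e_j$. For large $j$ there is $t\in(0,\sqrt\lambda)$ with $st=\ell(t^2+\lambda)$. Then $\ell\lambda\le st\le2\Delta\lambda$, so $t\le e_j$. Prescribe

$$R_j(x)=s,\qquad \nabla R_j(x)=-t(x'-x)/\ell,$$

and prescribe at $x'$ the value and gradient of $r$.

The unconstrained minimizer of the model at $x$ is $x'-x$. The predicted reduction is $st\ell/2\le\Delta^2\lambda\le e_j/2$. The actual reduction is $(s^2-r(x')^2)/2\ge e_j/2$. The step is therefore accepted, and the radius is unchanged because the step is interior. Also $f(x)\ge1/2$, and the gradient norm is $st\ge\ell\sqrt{\bar\mu_j}$, where $\ell$ is bounded away from zero. For large $j$, this iteration does not reduce $\mu$.

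*The run.* Start at $x_0=0$. Each phase $j$ will begin with radius $\Delta$ at a critical point $x\in\{0\}\cup D_1\cup D_2$ with $r(x)\in[1,1+3\delta]$.

If $j$ is not active, prescribe at $x$ the value and gradient of $r$. The step is zero and the phase ends.

If $j$ is active and $r(x)<1+2\delta$, step to a critical point $x'$ with $r(x')=r(x)+e_j/2$, in one of $D_1,D_2$ not containing $x$. Such a point exists once $e_j\le2\delta$. The next step is zero and the phase ends.

If $j$ is active and $r(x)\ge1+2\delta$, step to $x'=z$, and prescribe also at $0$ the value and gradient of $r$. At $z$, the unconstrained step has length $h\tau/(\tau^2+\lambda)$, which exceeds $\Delta$ for large $j$. So the trial step is $-\Delta u$, with ratio

$$\frac{h^2-1}{h^2-(h-\tau\Delta)^2-\lambda\Delta^2}.$$

By (11), this lies in $(\eta_1,\eta_2)$ for large $j$. The algorithm then moves to $0$ with the radius and $\mu$ unchanged, and a zero step ends the phase.

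The active $e_j$ have infinite sum, so the last case occurs infinitely often. Since $f(z)>f(0)$ and $\nabla f(z)=h\tau u$, assertion (ii) follows. □

Failure of Sard's theorem was used earlier to construct pathological subgradient sequences [18].

## 3 Finite length and complexity for subanalytic problems

In this section, *definable* means globally subanalytic. Semialgebraic maps are definable, as are restrictions of analytic maps to closed balls. The class is closed under first-order definitions and admits curve selection and definable choice [12].

A definable function $u(t)$ has a convergent Puiseux expansion for small $t>0$ [11]. Hence, as $t\downarrow0$:

- **(P1)** $t\|u'\|=O(\|u\|)$;
- **(P2)** if $u$ is bounded, then $t\|u'\|=O(t^b)$ for some $b>0$;
- **(P3)** if $u\to0$, then $\|u\|=O(t\|u'\|)$.

The next definition is a quantitative version of the chain rule for conservative fields [3] and for limits of smoothed gradients [19].

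**Definition 9.** *Let $r$ be definable on every closed ball. A smoothing function is tame of order $\alpha>0$ if (3) holds with $\kappa(\mu)=c\mu^\alpha$ and, for every closed ball $X$, there is a bounded definable set $\Gamma\subseteq X\times(0,\mu_0]\times R^{m\times n}$ with two properties. It contains the graph of $J$ over $X\times(0,\mu_0]$. Moreover, every definable curve $(x(t),\mu(t),V(t))$ in $\Gamma$ with $\mu(t)\to0$ satisfies*

$$t\,\|(r\circ x)'(t)-V(t)x'(t)\|=O(\mu(t)^\alpha)\qquad(t\downarrow0). \tag{12}$$

**Proposition 10.** *(i) Suppose that, for each closed ball $X$, $\tilde r$ is definable and $J$ is bounded on $X\times(0,\mu_0]$. If $\|\tilde r(x,\mu)-\tilde r(x,\hat\mu)\|\le c|\mu^\alpha-\hat\mu^\alpha|$ for all $x,\mu,\hat\mu$, then $\tilde r$ is tame of order $\alpha$.*

*(ii) Let $r=\Phi\circ H$, where $\Phi:R^l\to R^m$ is Lipschitz, $H$ is $C^1$, and both are definable on closed balls. For a rational $\alpha>0$ and a probability density $\varrho$, let*

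$$\tilde r(x,\mu)=\int\Phi(H(x)-\mu^\alpha u)\varrho(u)\,du.$$

*If $\varrho$ has bounded support, then $\tilde r$ is tame of order $\alpha$. If all moments of $\varrho$ are finite, then $\tilde r$ is tame of every order in $(0,\alpha)$.*

*Proof.* (i) Letting $\hat\mu\downarrow0$ gives the error bound and the definability of $r$. Take for $\Gamma$ the graph of $J$. Along a curve in $\Gamma$, the function $u(t)=\tilde r(x(t),\mu(t))$ satisfies

$$t\|u'-Jx'\|\le ct|(\mu^\alpha)'|=O(\mu^\alpha).$$

Applying (P1) to $u-r\circ x=O(\mu^\alpha)$ gives (12).

(ii) The error is $O(\mu^\alpha)$, and $J(x,\mu)=\big(\int D\Phi(H(x)-\mu^\alpha u)\varrho(u)\,du\big)DH(x)$ is continuous in $x$. Let $\hat\alpha=\alpha$ in the first case, and let $\hat\alpha\in(0,\alpha)$ be rational in the second.

For large $C$, the mass of $\varrho$ outside $\{\|u\|\le C\mu^{\hat\alpha-\alpha}\}$ is at most $\mu^{\hat\alpha}$. In the second case this follows from Markov's inequality. By Carathéodory's theorem, after enlarging $C$, the matrix $J(x,\mu)$ has the form

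$$V=\Big(\sum_{i=0}^{ml}c_iD\Phi(y_i)+E\Big)DH(x),\qquad \|y_i-H(x)\|\le C\mu^{\hat\alpha},\quad\|E\|\le C\mu^{\hat\alpha}.$$

Here the $c_i$ are convex weights and $\Phi$ is differentiable at each $y_i$. Let $\Gamma$ consist of all $(x,\mu,V)$ of this form with $x\in X$.

Along a curve in $\Gamma$, choose $c_i,y_i,E$ definably. Apply (P1) to $y_i-H\circ x$ and to $\Phi\circ y_i-r\circ x$, which are both $O(\mu^{\hat\alpha})$. Since $(\Phi\circ y_i)'=D\Phi(y_i)y_i'$, we get

$$t\,\|D\Phi(y_i)DH(x)x'-(r\circ x)'\|=O(\mu^{\hat\alpha}).$$

Averaging over $i$, and using that $tx'$ is bounded, gives (12) with exponent $\hat\alpha$. □

Part (ii) includes uniform, Gaussian and logistic kernels. The next lemma is proved by selecting nearly extremal curves, as in proofs of the gradient inequality [16].

**Lemma 11.** *Let $\Gamma$ be as in Definition 9.*

*(i) Let $\alpha\ge1$, $\beta'>0$ and $f^*\in R$. There are $\delta,C>0$ and $a\in[0,\alpha-1]$, with $a>0$ if $\alpha>1$, such that*

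$$|f(x)-f^*|\le C\mu^{1+a}$$

*whenever $(x,\mu,V)\in\Gamma$, $\|V^Tr(x)\|\le\beta'\mu$, $\mu\le\delta$ and $|f(x)-f^*|\le\delta$.*

*(ii) Let $\alpha>1/2$. There are $\delta,a>0$ such that, whenever $(x,\mu,V)\in\Gamma$ and $\beta\mu<f(x)\le\delta$, some $w$ satisfies*

$$\|w\|\le\|r(x)\|^a,\qquad\|r(x)-Vw\|\le\|r(x)\|^{1+a}.$$

*Proof.* Suprema over empty sets are taken to be zero.

(i) Let $\Gamma'$ be the part of $\Gamma$ where $\|V^Tr(x)\|\le\beta'\mu$. Along a definable curve in $\Gamma'$ with $\mu\to0$ and $f\to f^*$, properties (P2), (P3) and (12) give, for some $b>0$,

$$|f\circ x-f^*|=O\big(t\,|r(x)^T(r\circ x)'|\big)=O(\mu t^b+\mu^\alpha). \tag{13}$$

So no such curve lies in $\{|f-f^*|>\sqrt\mu\}$. By curve selection and boundedness of $\Gamma'$, there is $\delta>0$ such that $|f-f^*|\le\sqrt\mu$ on

$$\Gamma''=\Gamma'\cap\{\mu\le\delta,\ |f-f^*|\le\delta\}.$$

Let $\omega(t)\le\sqrt t$ be the supremum of $|f-f^*|$ over $\Gamma''\cap\{\mu=t\}$. Unless $\omega$ vanishes near zero, choose a definable curve in $\Gamma''$ with $\mu(t)=t$ and $|f-f^*|\ge\omega/2$. Then (13) gives $\omega(t)=O(t^{1+b}+t^\alpha)$.

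(ii) Put

$$W(x,V)=\inf_w\big\{\|w\|+\|r(x)-Vw\|/\|r(x)\|\big\}\le1.$$

Let $\psi(t)$ be the supremum of $W$ over the points of $\Gamma$ with $\|r(x)\|=t$ and $\beta\mu<t^2/2$. Unless $\psi$ vanishes near zero, choose a definable curve of such points with $W\ge\psi/2$.

Write $r\circ x=tu(t)$ and put $w=tx'$. By (P2), for some $b>0$,

$$w=O(t^b),\qquad t(r\circ x)'-r\circ x=t^2u'=O(t^{1+b}).$$

By (12), $t(r\circ x)'-Vw=O(t^{2\alpha})$. Hence $\psi(t)=O(t^b+t^{2\alpha-1})$, and any positive $a<\min\{b,2\alpha-1\}$ will do. □

Consider now a bounded run with a tame smoothing function. Theorem 6(a) applies, so $\mu_k\to0$ and $f(x_k)\to f^*$. In particular, $f^*=0$ if one accumulation point is a zero of $r$, or if $A$ is infinite. The sequences $J_k$, $g_k$ and $B_k$ are bounded.

**Lemma 12.** *Let $\tilde r$ be tame of order $\alpha$, and let $\{x_k\}$ be bounded.*

*(i) If $f^*>0$ and $\alpha\ge1$, then for large $j$,*

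$$\|g_{k_j}\|\le\beta\bar\mu_j,\qquad s_{k_{j-1}+1}^2-s_{k_j}^2=O(\bar\mu_j^{1+a}),$$

*where $a\ge0$, and $a>0$ if $\alpha>1$.*

*(ii) If $f^*=0$ and $\alpha>1/2$, then $s_k=O(\sqrt{\mu_k})$ for $k\in K$. There is $a\in(0,1)$ such that, for all large $k\notin K$, we have $\frac12\le s_k/\|r(x_k)\|\le2$ and, for some $w_k$,*

$$\|w_k\|\le s_k^a,\qquad\|\tilde r_k-J_kw_k\|\le s_k^{1+a}\le s_k/4,\qquad\|g_k\|\ge\tfrac12s_k^{2-a}. \tag{14}$$

*Proof.* (i) Since $f^*>0$, late reductions of $\mu$ are triggered by the gradient. Thus $\|J_{k_j}^Tr(x_{k_j})\|=O(\bar\mu_j)$. Lemma 11(i) and (3) give $s_{k_j}^2=2f^*+O(\bar\mu_j^{1+a})$. As $A$ is finite, (8) gives $s_{k_{j-1}+1}\le s_{k_{j-1}}+O(\bar\mu_j^\alpha)$. The claim follows.

(ii) If $f(x_k)\le\beta\mu_k$, then $k\in K$ and $s_k=O(\sqrt{\mu_k})$.

If $f(x_k)>\beta\mu_k$, then $\|\tilde r_k-r(x_k)\|=O(\|r(x_k)\|^{2\alpha})$. For large $k$ this gives the bounds on $s_k/\|r(x_k)\|$. Lemma 11(ii), with a smaller $a$, provides $w_k$. Then

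$$\|g_k\|s_k^a\ge\tilde r_k^TJ_kw_k\ge\tfrac34s_k^2,$$

which completes (14). In particular, $\|g_k\|>f(x_k)>\beta\mu_k$ for large $k$, so $k\notin K$. □

**Theorem 13.** *Let $\tilde r$ be tame of order $\alpha$, and let $\{x_k\}$ be bounded. Assume that $\alpha>1/2$ if $f^*=0$, and that $\alpha>1$ if $f^*>0$. Assume also one of the following:*

*(a) $f^*=0$ and $p=1$;*

*(b) $f^*=0$ and $A$ is finite;*

*(c) $\liminf_k\lambda_{\min}(J_k^TJ_k)>0$;*

*(d) $\nu>0$.*

*Then $\sum_k\|x_{k+1}-x_k\|<\infty$. The limit of $\{x_k\}$ is stationary, and it is a global minimizer if $f^*=0$.*

*Proof.* Let $M_k=J_k^TJ_k+\lambda_k'I$, so that $d_k=-M_k^{-1}J_k^T\tilde r_k$ by (7). We have

$$\|M_k^{-1}J_k^TJ_k\|\le1,\qquad\|M_k^{-1}J_k^T\|\le\lambda_{\min}(B_k)^{-1/2}\le\mu_k^{-1/4}. \tag{15}$$

We first show that, for some $c>0$ and all large $k$,

$$\lambda_{\min}(B_k)\ge cs_k^2. \tag{16}$$

This is immediate under (c) or (d). Under (a) or (b), consider $k_{j-1}\le k\le k_j$ with $j$ large. By Lemma 12(ii) and (8), $s_k=O(\bar\mu_j^{1/2})$ up to and including the first $k\in A$ in this range, or throughout if there is none. This settles (b).

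Under (a), the first such step has length $O(\bar\mu_j^{1/4})$ by (15). Since $r$ is Lipschitz on bounded sets, the entry it adds is $O(\bar\mu_j^{1/4})$. Later entries are smaller because $p=1$. By (8), $s_k=O(\bar\mu_j^{1/4})$ throughout phase $j$, and (16) follows from $\lambda_k\ge\sqrt{\mu_k}$.

By (9), it now suffices to prove $\sum_{k\in S}\|d_k\|<\infty$. We discard finitely many initial iterations.

*Case I: $f^*>0$.* By (16), the eigenvalues of $B_k$ are bounded away from zero. Thus $\|d_k\|\le\min\{\Delta_k,C\|g_k\|\}$, and in particular $\|d_{k_j}\|=O(\bar\mu_j)$. For $k\in S\setminus K$, inequality (6) gives a constant $c'>0$ with

$$s_k^2-s_{k+1}^2\ge c'\|g_k\|\|d_k\|\ge c'\beta\mu_k\|d_k\|.$$

By Lemma 12(i), the successful steps of phase $j$ have total length $O(\bar\mu_j^a+\bar\mu_j)$ with $a>0$. This is summable.

*Case II: $f^*=0$.* By Lemma 12(ii) and (15), $\|d_{k_j}\|=O(\bar\mu_j^{1/4})$, which is summable. Let $k\in S\setminus K$, and put

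$$P=-g_k^Td_k=\|J_kd_k\|^2+\lambda_k'\|d_k\|^2.$$

The predicted reduction is at least $P/2$, so $s_k^2-s_{k+1}^2\ge\eta_1P$. We claim that

$$\|d_k\|=O(Ps_k^{a-2}). \tag{17}$$

If $P>s_k^2/2$, write $\tilde r_k=J_kw_k+(\tilde r_k-J_kw_k)$. Then (14)–(16) give $\|d_k\|\le(1+c^{-1/2})s_k^a$, which implies (17).

If $P\le s_k^2/2$, let $y=\tilde r_k+J_kd_k$. We have $J_k^Ty=-\lambda_k'd_k$ and $\|y\|^2=s_k^2-2P+\|J_kd_k\|^2\le s_k^2$. Therefore

$$\tfrac12s_k^2\le s_k^2-P=y^TJ_kw_k+y^T(\tilde r_k-J_kw_k)\le\lambda_k'\|d_k\|s_k^a+\tfrac14s_k^2.$$

It follows that $P\ge\lambda_k'\|d_k\|^2\ge\frac14\|d_k\|s_k^{2-a}$, and (17) holds again.

By (17) and the concavity of $t^{a/2}$, we have $\|d_k\|\le C(s_k^a-s_{k+1}^a)$ for $k\in S\setminus K$. The differences $s_k^a-s_{k+1}^a$ are nonnegative outside $K\cup A$, and telescoping gives

$$\sum_{k\notin K\cup A}(s_k^a-s_{k+1}^a)\le s_0^a+\sum_{k\in K\cup A}s_{k+1}^a.$$

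For $k\in K\setminus A$, (8) gives $s_{k+1}=O(\sqrt{\mu_k})$. For large $k\in A$, either $k+1\in K$ and $s_{k+1}=O(\sqrt{\mu_{k+1}})$, or $s_{k+1}\le2\|r(x_{k+1})\|$. The last sum is therefore finite, by the geometric decay of $\mu$ along $K$ and by Lemma 2.

This proves finite length. The remaining assertions follow from Theorem 6. □

**Example 2** When $f^*>0$, order one is not enough, whatever the value of $\nu$. On $R$, let $r(x)=1+\max(0,|x|-1)^2$ and

$$\tilde r(x,\mu)=r(x)+2\beta\mu\sin\Big(x+\frac{\pi\log(\mu/\mu_0)}{2\log\sigma}\Big).$$

The set $\Gamma=\{|V-r'(x)|\le2\beta\mu\}$ shows that $\tilde r$ is tame of order one. By Theorem 6 every run is bounded. For large $j$, Step 5 gives

$$|r'(x_{k_j})+2\beta\bar\mu_j\cos(x_{k_j}+j\pi/2)|\le(1+o(1))\beta\bar\mu_j.$$

Suppose that $x_k\to x^*$. Near $x^*$, the derivative $r'$ is either everywhere nonnegative or everywhere nonpositive. For infinitely many $j$, $\cos(x^*+j\pi/2)$ has the same sign and absolute value at least $1/\sqrt2$. This contradicts the last inequality, so no run converges.

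The final theorem needs none of the conditions (a)–(d).

**Theorem 14.** *Let $\nu\ge0$ and $p\ge1$. Let $\tilde r$ be tame of order $\alpha\ge1$, and suppose that $J(\cdot,\mu)$ is Lipschitz on each ball with constant $O(\mu^{-\xi})$, where $\xi\ge0$. In every bounded run, the number $N$ of iterations with $\mu_k\ge\epsilon$ is $O(\epsilon^{-1-\xi})$, with a constant depending on the run.*

*In particular, if $\xi=1$, an iterate with $\mu_k\le\epsilon$ and $\min\{f(x_k),\|g_k\|\}\le\beta\epsilon$ occurs within $O(\epsilon^{-2})$ iterations.*

*Proof.* The actual and predicted reductions differ by $O(\mu_k^{-\xi}\Delta_k^2)$. By (6), (7) and the boundedness of $g_k$ and $B_k$, there is $c_1>0$ such that $c_1\mu_k^\xi\|B_k\|<1$ and

$$\Delta_k\le c_1\mu_k^\xi\|g_k\|\quad\Longrightarrow\quad k\in S\ \text{ and }\ \Delta_{k+1}=\gamma_2\Delta_k. \tag{18}$$

Put $L=\log(1/\epsilon)$ and consider the iterations $k<N$. Only $O(L)$ of them lie in $K$, and these include all iterations with $d_k=0$. If $k\in A$ and $k+1<N$, then $k+1\in K$ or $f(x_{k+1})>\beta\epsilon$. By Lemma 2, only $O(L)$ of the iterations lie in $A$.

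By (18), the radius can decrease at $k\notin K$ only if $\Delta_k>c_1\beta\epsilon^{1+\xi}$. At $k\in K$ it is multiplied by at least $\gamma_1$. Hence $\log(\bar\Delta/\Delta_k)=O(L)$ for $k\le N$.

Let $N_S$ and $N_U$ count the iterations $k<N$ in $S$ and $U$. Since $\Delta_N\le\Delta_0\gamma_2^{N_S}\gamma_1^{N_U}$, we get $N_U=O(N_S+L)$. It remains to bound $N_S$.

Discard a fixed number of initial iterations, so that Lemma 12 applies and, if $f^*>0$, no element of $A$ remains. The remaining indices outside $K\cup A$ form $O(L)$ blocks of consecutive integers. Within a block, $\mu_k=\mu$ is constant and $s_k$ is nonincreasing. Define

$$h_k=\begin{cases}\beta\mu&\text{if }f^*>0,\\ \frac12s_k^{2-a}&\text{if }f^*=0,\end{cases}\qquad\tau_k=c_1\mu^\xi h_k.$$

Then $h_k\le\|g_k\|$, and $\tau_k$ is nonincreasing within the block. By (18), the inequality $\Delta_k\ge\gamma_1\tau_k$ holds after $O(L)$ iterations of the block and then persists. These initial iterations number $O(L^2)$ in all. By (6), every other successful iteration of the block satisfies

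$$s_k^2-s_{k+1}^2\ge\eta_1\gamma_1c_1\mu^\xi h_k^2. \tag{19}$$

If $f^*>0$, each phase contains at most one block, in which $s_k^2$ decreases by $O(\mu)$ by Lemma 12(i). So (19) occurs $O(\mu^{-1-\xi})$ times in that phase. Summing over the phases gives $O(\epsilon^{-1-\xi})$.

If $f^*=0$, then $s_k^2\ge f(x_k)/2>\beta\mu/2$ within a block. The number of its iterations satisfying (19) with $s_k^2\in(v/2,v]$ is $O(\mu^{-\xi}v^{a-1})$. Summing over dyadic $v\ge\beta\mu/2$ gives $O(\mu^{a-1-\xi})$ for each block. The total is $O(L\epsilon^{a-1-\xi})=O(\epsilon^{-1-\xi})$.

For the last assertion, take the final iteration of the first phase with $\bar\mu_j\le\epsilon$. □

## 4 Applications

In both applications in [5], the nonsmoothness comes from the projection $\operatorname{mid}(a,\cdot,b)$ onto a box. We smooth each component by averaging over $[t-\mu,t+\mu]$. This agrees with the formula of [5] whenever $2\mu\le b_i-a_i$.

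With analytic data, $r=\Phi\circ H$, where $\Phi$ is piecewise linear and $H$ is analytic. By Proposition 10(ii), the smoothing is tame of order one. Its Jacobian is $O(1/\mu)$-Lipschitz on balls. Averaging over $[t-\mu^2,t+\mu^2]$ instead gives order two.

**Example 3 Spherical $t_\epsilon$-designs**

The unknowns are the angles of the nodes and the weights $w$. The residual consists of analytic cubature equations and of $w-\operatorname{mid}(a,w,b)$. The latter is separable, so condition (i) of Proposition 7 holds.

For every bounded run of the original algorithm, all accumulation points are therefore Clarke stationary, and Theorem 14 applies with $\xi=1$. If one accumulation point is a design and $p=1$, the nodes and weights converge to it, even if designs are not isolated. With $\nu>0$, this holds for any partition.

**Example 4 Differential variational inequalities**

Each time step requires a zero of $r(y)=y-\operatorname{mid}(a,y-F(y),b)$. Suppose that $F$ is analytic and the box is bounded. Then $\|r(y)\|\ge\operatorname{dist}(y,[a,b])$, so every run is bounded by Theorem 6, and Theorem 14 applies with $\xi=1$.

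If one accumulation point solves the variational inequality, and $p=1$ or $\nu>0$, then the run converges to it with finite length. No monotonicity or nonsingularity of $F$ is required. With $\nu>0$ and the smoothing of order two, every run converges with finite length to a point of $Z$.
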